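# Integral Transformation over a Box: A Short Proof of the First-Order KKT Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pulkkinen, Mäkelä and Karmitsa studied the Gaussian transform of a smooth decomposable function over a box. They proved that if stationary points of the transforms converge within the box as the transformation parameter tends to zero, and the function is negative at the limit, then the limit is a KKT point of the box-constrained minimization problem. We prove this theorem with one integration by parts and one comparison of exponentials. The proof applies to every continuously differentiable objective and obtains the Lagrange multipliers as limits of integrals over the faces. For twice continuously differentiable objectives, the same estimate shows that positive semidefiniteness of the Hessians passes to the limit in the coordinates whose bounds are inactive. The strict second-order conclusion stated by those authors is false, as we show by a polynomial example.

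**Keywords:** box constraints, continuation, Gaussian transform, barrier method, KKT conditions

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in H=\prod_{i=1}^n[a_i,b_i], \tag{P}$$

where $a_i<b_i$ are real numbers and $f$ is continuously differentiable near $H$. Continuation methods replace $f$ by a Gaussian average and follow its minimizers as the width $\sigma$ of the Gaussian decreases (see e.g. Moré and Wu [6]).

Pulkkinen, Mäkelä and Karmitsa [9] proposed integrating over $H$ alone, so that the transform supplies its own barrier. They assume that $f$ is *decomposable*, that is, a finite sum of products of univariate $C^{1,1}$ functions. Their main convergence theorem [9, Theorem 3.1] concerns stationary points of the transforms that converge within $H$ to a point $x^*$ as $\sigma\to0$. It states that $x^*$ is a KKT point of (P) if $f(x^*)<0$, and of the corresponding maximization problem if $f(x^*)>0$.

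Limits of smoothed gradients have also been studied by Ermoliev, Norkin and Wets [3] and by Burke, Hoheisel and Kanzow [2]. Lei et al. [5] treat Hessians of Gaussian averages over $\mathbb R^n$. Norkin, Pichler and Kozyriev [8] remove constraints by an exact penalty before smoothing. Brosse and Dalalyan [1] derive expansions of Gaussian-smoothed measures near the boundary of their support. The only earlier proof of the theorem known to us, however, is the one in [9]. It uses seven technical lemmata to compute limits of the univariate transforms and their derivatives, treats interior points and endpoints separately, and multiplies the results. The limits contain coefficients that depend on how fast the iterates approach the boundary.

Our proof avoids these computations by normalizing the Gaussian to have mass one on $H$. After an integration by parts, stationarity becomes an averaged KKT equation whose multipliers are integrals over the faces. These integrals need not be evaluated, because the sign of $f$ and the concentration of the Gaussian give everything required.

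The individual tools are standard. Integration by parts is used in one variable in [9, Lemmata A.6 and A.7], where the endpoint terms also produce the multipliers. The concentration estimate is the elementary first step of Laplace's method. Passing to the limit in approximate multipliers is the usual argument for barrier methods (see e.g. [4]). Our contribution is to combine them so that the univariate asymptotics and decomposability are unnecessary. No result of [9] is used.

The report [9] also asserts a second-order sufficient condition at $x^*$, and hence strict local minimality [9, Theorem 3.2 and Corollary 3.1]. These two assertions are false as stated. We give a counterexample and prove corrected statements for $C^2$ objectives.

Section 2 introduces the transform and derives the averaged KKT equation. Section 3 proves the first-order theorem and then treats second-order conditions. Section 4 concludes, and Appendix A verifies the counterexample.

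## 2 Continuation over a Box

This section fixes the notation and identifies the boundary terms in the gradient of the transform.

### 2.1 The Gaussian Transform

**Definition 2.1.** *For $\sigma>0$, the* Gaussian transform *of a continuous function $f:H\to\mathbb R$ is*

$$\langle f\rangle_{\sigma,H}(x)=(\sqrt\pi\,\sigma)^{-n}\int_H f(y)\,e^{-\|y-x\|^2/\sigma^2}\,dy,\qquad x\in\mathbb R^n .$$

Given parameters $\sigma_k>0$ and points $x_k\in\mathbb R^n$, write

$$F_k=\langle f\rangle_{\sigma_k,H},\qquad m_k=\langle 1\rangle_{\sigma_k,H}(x_k),\qquad p_k(y)=\frac{e^{-\|y-x_k\|^2/\sigma_k^2}}{\int_H e^{-\|z-x_k\|^2/\sigma_k^2}\,dz}. \tag{1}$$

Then $0<m_k\le1$, $p_k>0$ and $\int_Hp_k\,dy=1$. Since $H$ is compact, $F_k$ may be differentiated under the integral sign any number of times.

### 2.2 The Barrier Terms

The faces of $H$ are

$$S_i=\{y\in H\mid y_i=a_i\},\qquad S_{n+i}=\{y\in H\mid y_i=b_i\},\qquad i=1,\dots,n.$$

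To each face we attach the number

$$\mu_{k,j}=-\int_{S_j}f\,p_k\,dS,\qquad j=1,\dots,2n. \tag{2}$$

When $n=1$, integration over a face means evaluation at the endpoint.

**Lemma 2.1.** *If $f$ is $C^1$ on a neighbourhood of $H$, then*

$$\frac{\partial_iF_k(x_k)}{m_k}=\int_H(\partial_if)\,p_k\,dy-\mu_{k,i}+\mu_{k,n+i},\qquad i=1,\dots,n. \tag{3}$$

*Proof.* The kernel depends only on $y-x$, so the left side equals $-\int_Hf\,\partial_ip_k\,dy$. Integrate by parts in $y_i$. $\square$

**Remark 2.1.** Suppose that $f$ has one strict sign on $H$. Then $\partial_iF_k(x)\ne0$ whenever $x_i\le a_i$ or $x_i\ge b_i$, because $f(y)(y_i-x_i)$ has one strict sign for $y\in\operatorname{int}H$. All stationary points therefore lie in $\operatorname{int}H$, and any sequence of them has a convergent subsequence. This is the argument of [9, Theorem 2.1] in the case of a box. It is not needed below.

## 3 Convergence Analysis

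We use the following assumptions.

**Assumption 3.1.** *The function $f$ is $C^1$ on a neighbourhood of $H$.*

**Assumption 3.2.** *The parameters $\sigma_k>0$ tend to zero, and $x_k\to x^*\in H$.*

**Assumption 3.3.** *For every $k$, $\nabla F_k(x_k)=0$.*

The hypotheses of [9, Theorem 3.1] imply all three. In particular, the univariate factors in [9] have, by definition, Lipschitz derivatives on open intervals containing $[a_i,b_i]$.

The next lemma is the only estimate needed for the first-order theorem. We write $B(x;r)$ for the open ball with centre $x$ and radius $r$.

**Lemma 3.1.** *Assume 3.2.*

*(a) For every open neighbourhood $U$ of $x^*$, both $p_k$ and $\sigma_k^{-2}p_k$ tend to zero uniformly on $H\setminus U$.*

*(b) For every continuous $h:H\to\mathbb R$, we have $\int_Hh\,p_k\,dy\to h(x^*)$.*

*Proof.* Choose $r>0$ with $B(x^*;4r)\subset U$, and let $V>0$ be the volume of $H\cap B(x^*;r)$. Once $\|x_k-x^*\|\le r$, points of $B(x^*;r)$ are within $2r$ of $x_k$, while points outside $U$ are at least $3r$ from $x_k$. Hence, on $H\setminus U$,

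$$p_k\le\frac{e^{-9r^2/\sigma_k^2}}{V e^{-4r^2/\sigma_k^2}}=V^{-1}e^{-5r^2/\sigma_k^2},$$

which gives (a). For (b), let $\varepsilon>0$ and choose $U$ so that $|h-h(x^*)|\le\varepsilon$ on $H\cap U$. Since $p_k$ has mass one on $H$, part (a) gives $\left|\int_Hh\,p_k\,dy-h(x^*)\right|\le\varepsilon+o(1)$. $\square$

### 3.1 First-Order Conditions at the Limit

A point $x^*\in H$ is a *KKT point* of (P) if there are numbers $\mu_1,\dots,\mu_{2n}$ such that

$$\partial_if(x^*)-\mu_i+\mu_{n+i}=0,\qquad i=1,\dots,n, \tag{4}$$

$$\mu_j=0\quad\text{whenever }x^*\notin S_j, \tag{5}$$

$$\mu_j\ge0,\qquad j=1,\dots,2n. \tag{6}$$

It is a KKT point of the maximization problem if these conditions hold with $-f$ in place of $f$.

**Theorem 3.1.** *Assume 3.1–3.3. If $f(x^*)<0$, then $x^*$ is a KKT point of* (P), *with multipliers $\mu_j=\lim_{k\to\infty}\mu_{k,j}$. If $f(x^*)>0$, then $x^*$ is a KKT point for maximizing $f$ over $H$.*

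*Proof.* Replacing $f$ by $-f$ if necessary, we may assume $f(x^*)<0$. The left side of (3) is zero, so Lemma 3.1(b) gives

$$\mu_{k,i}-\mu_{k,n+i}\to\partial_if(x^*),\qquad i=1,\dots,n. \tag{7}$$

If $x^*\notin S_j$, then $\mu_{k,j}\to0$ by Lemma 3.1(a) with $U=\mathbb R^n\setminus S_j$. At least one of any two opposite faces misses $x^*$. Thus one of the two sequences in (7) tends to zero, and so the other converges too. The limits $\mu_j$ satisfy (4) and (5).

Finally, take an open neighbourhood $U$ of $x^*$ on which $f<0$. By Lemma 3.1(a),

$$\mu_{k,j}\ge-\int_{S_j\setminus U}f\,p_k\,dS\to0,$$

which proves (6). $\square$

This establishes [9, Theorem 3.1] in full.

**Remark 3.1.** The argument extends from $H$ to any compact convex set $\Omega$ with nonempty interior. Assume 3.1–3.3 with $\Omega$ in place of $H$, and let $f(x^*)<0$. Lemma 3.1 still holds, since every ball centred at $x^*$ meets $\Omega$ in positive volume.

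Take $B(z;\rho)\subset\Omega$ and put $v=z-x^*$. By convexity, an outer unit normal $\nu$ at $y\in\partial\Omega$ satisfies $(z-y)^T\nu\le-\rho$. Hence $v^T\nu\le0$ when $\|y-x^*\|\le\rho$. Stationarity and the divergence theorem, which applies because $\partial\Omega$ is Lipschitz, give

$$\int_\Omega(v^T\nabla f)\,p_k\,dy=\int_{\partial\Omega}f\,(v^T\nu)\,p_k\,dS.$$

The last integrand is nonnegative in a fixed neighbourhood of $x^*$ and tends to zero uniformly outside it. Therefore $\nabla f(x^*)^T(z-x^*)\ge0$ for all $z\in\operatorname{int}\Omega$, and by continuity for all $z\in\Omega$. This is the first-order optimality condition on $\Omega$.

### 3.2 Second-Order Conditions at the Limit

Define the subspace of free directions

$$T=\{d\in\mathbb R^n\mid d_i=0\text{ whenever }x_i^*\in\{a_i,b_i\}\}.$$

*Strict complementarity* means that $\mu_j>0$ whenever $x^*\in S_j$. When it holds, $T$ is the set denoted by $D$ in [9].

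Theorem 3.2 of [9] considers a decomposable function of one strict sign with $C^{2,2}$ factors. It assumes 3.2 and 3.3 with $x_k\in H$, strict complementarity, and positive definiteness of every $\nabla^2F_k(x_k)$. Its conclusion is that $d^T\nabla^2f(x^*)d>0$ for $d\in T$. The last step of its proof passes a strict inequality to a limit, and the conclusion can fail even for $d\ne0$.

**Example 3.1.** Let $H=[-1,1]^2$, $\sigma_k=1/(k+1)$ and $x_k=x^*=0$ for $k\ge1$, and let

$$f(y)=y_1^4+y_2^4-3y_1^2y_2^2-2.$$

All the hypotheses just listed hold, with $f<0$ on $H$ (see Appendix A). However, $\nabla^2f(0)=0$, and $f(t,t)=f(0)-t^4$. Thus $x^*$ is not even a local minimizer. This disproves both Theorem 3.2 and Corollary 3.1 of [9].

The corrected statements follow from Lemma 3.1 and a second integration by parts.

**Assumption 3.4.** *The function $f$ is $C^2$ on a neighbourhood of $H$.*

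**Theorem 3.2.** *Assume 3.2 and 3.4. For every $d\in T$,*

$$\frac{d^T\nabla^2F_k(x_k)\,d}{m_k}\to d^T\nabla^2f(x^*)\,d .$$

*Proof.* Write $\partial_d=d^T\nabla$, and let $\nu_j$ be the outer unit normal of $S_j$. We have $\partial_d^2F_k(x_k)=m_k\int_Hf\,\partial_d^2p_k\,dy$. Integrating by parts twice gives

$$\frac{\partial_d^2F_k(x_k)}{m_k}=\int_H(\partial_d^2f)\,p_k\,dy+\sum_{j=1}^{2n}(d^T\nu_j)\int_{S_j}(f\,\partial_dp_k-p_k\,\partial_df)\,dS. \tag{8}$$

If $x^*\in S_j$, then $d^T\nu_j=0$. If $x^*\notin S_j$, the integral over $S_j$ tends to zero by Lemma 3.1(a), because $\partial_dp_k(y)=-2\sigma_k^{-2}\,d^T(y-x_k)\,p_k(y)$. The integral over $H$ tends to $\partial_d^2f(x^*)$ by Lemma 3.1(b). $\square$

**Corollary 3.1.** *Assume 3.2–3.4, and let $x_k\in H$ for all $k$.*

*(a) If every $\nabla^2F_k(x_k)$ is positive semidefinite, then $d^T\nabla^2f(x^*)d\ge0$ for all $d\in T$.*

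*(b) For $d\in T$, the inequality $d^T\nabla^2f(x^*)d>0$ holds if and only if*

$$\liminf_{k\to\infty}d^T\nabla^2F_k(x_k)\,d>0. \tag{9}$$

*(c) If $f(x^*)<0$, strict complementarity holds, and (9) holds for every nonzero $d\in T$, then $x^*$ is a strict local minimizer of* (P).

*Proof.* Part (a) follows from Theorem 3.2, since $m_k>0$.

Once $2\sigma_k\le\min_i(b_i-a_i)$, the box contains a cube of side $\sigma_k$ with a vertex at $x_k$. On this cube $\|y-x_k\|^2\le n\sigma_k^2$, so $(e\sqrt\pi)^{-n}\le m_k\le1$. Theorem 3.2 now gives (b).

For (c), we use the standard second-order sufficiency theorem [7, Theorem 12.6] in the following form. For a $C^2$ objective with affine constraints, a KKT point is a strict local minimizer if the Hessian is positive definite on the subspace orthogonal to the gradients of the constraints with positive multipliers. Here $x^*$ is a KKT point by Theorem 3.1, that subspace is $T$, and positive definiteness follows from (b). $\square$

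## 4 Conclusions and Future Research

The first-order theorem of [9] follows from identity (3) and the concentration of the normalized Gaussian. Decomposability makes the transform easier to compute, but the proof does not need it. Remark 3.1 gives the first-order conclusion on compact convex domains with nonempty interior. For such domains, this includes the first-order part of the extension to linear constraints suggested in [9]. At second order, positive definite Hessians along the sequence guarantee only semidefiniteness on $T$ at the limit, and (9) is exactly the condition for strictness.

As in [9], convergence of the sequence is assumed, and nothing is claimed about global optimality. It would be useful to have conditions under which a whole continuation path converges, and conditions under which its limit is a global minimizer.

## A Verification of the counterexample

The function in Example 3.1 is a polynomial, so it is decomposable with smooth factors. On $H$ it satisfies

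$$f(y)=(y_1^2-y_2^2)^2-y_1^2y_2^2-2\le-1.$$

No constraint is active at the origin, so strict complementarity holds vacuously and $T=\mathbb R^2$.

Each $F_k$ is even in each variable and symmetric under their exchange. Hence $\nabla F_k(0)=0$ and $\nabla^2F_k(0)=\lambda_kI$ for some $\lambda_k\in\mathbb R$. Apply (8) with $d=(1,0)^T$. The faces $y_1=\pm1$ contribute equally, and we obtain

$$\frac{\lambda_k}{m_k}=\int_H(12y_1^2-6y_2^2)\,p_k\,dy+2\int_{-1}^1\left(-\frac{2f(1,t)}{\sigma_k^2}-4+6t^2\right)p_k(1,t)\,dt.$$

By symmetry, the first integral equals $6\int_Hy_1^2\,p_k\,dy>0$. In the second, the expression in parentheses is at least $4$, because $f\le-1$ and $\sigma_k\le\frac12$. Thus $\lambda_k>0$, and $\nabla^2F_k(0)$ is positive definite for every $k\ge1$. $\square$
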